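# A short proof of the n/3 bound for preference-constrained oriented matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer and Svitkina proved that a complete directed graph on $n\ge 2$ nodes, each with a strict ranking of the other nodes, has a preference-constrained oriented matching of size at least $n/3$, and that one can be found in polynomial time. We give a short, self-contained proof of this theorem. Two local rules, governed by one potential function, cover the nodes with disjoint paths and cycles in which *every* matching satisfies the preference constraint. Taking alternate edges gives the bound. The same argument recovers their $\frac13$-approximation for arbitrary directed graphs.

## 1 Introduction

Let $G=(V,E)$ be a directed graph on $n$ nodes, without loops or parallel edges; opposite edges are allowed. Every node $u$ ranks its out-neighbors strictly, and $x\succ_u w$ means that $u$ ranks $x$ above $w$. An *oriented matching* is a set of pairwise disjoint edges of $G$. We write it as a bijection $\mu:A\to B$ from its tails to its heads, so that $A\cap B=\emptyset$. It is *valid* if it obeys the *preference constraint*
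$$\mu(a)\succ_a a' \qquad\text{for all } a,a'\in A \text{ with } (a,a')\in E .$$

The main theorem of Fleischer and Svitkina [3] states that if $G$ is complete and $n\ge2$, then a valid matching with at least $n/3$ edges exists and can be computed in polynomial time. They used it to repair the proof of a lower bound of Azar, Jain, and Mirrokni [2] for coordination mechanisms.

We reprove the theorem, including its algorithmic part. The simplification comes from not maintaining a matching. We grow a subgraph of maximum degree two, in which a node may be both a head and a tail, and extract the matching only at the end. Each step adds one edge and deletes at most one. The constant $\frac13$ arises because a path or cycle on $m\ge2$ nodes contains $\lfloor m/2\rfloor\ge m/3$ disjoint edges.

### 1.1 Related work

The only earlier proof we know is the one in [3]. (We have not examined the text of the later joint article [1] on the scheduling application.) That proof enlarges a valid matching one edge at a time. It keeps a partition of the nodes into five sets, a set of selected edges, and a second bijection, subject to three invariants. It also uses subroutines that eliminate preference cycles and shift the matching along alternating paths. We need none of this machinery, but two of its ideas remain. Our first rule is the swap used in the pre-processing step of [3]. Our *full* nodes play the role of its marked nodes, which have a second partner in reserve.

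The idea of relaxing a matching to a graph of degree two comes from Tan's stable partitions for the roommates problem [4]. Our second rule resembles a proposal step of Tan and Hsueh [5], with each node favoring incoming edges over outgoing ones. No result from these papers is used below.

## 2 The existence theorem and the algorithm

The three results below are due to Fleischer and Svitkina [3]. Our contribution is their proof.

**Theorem 2.1.** *Let $G$ be a complete directed graph on $n\ge2$ nodes, with arbitrary strict preferences. Then $G$ has a valid oriented matching of size at least $n/3$, and such a matching can be computed in polynomial time.*

**Example 2.1** ([3]). The bound is attained when $3$ divides $n$ and the first choices form disjoint directed triangles. Among any two nodes of a triangle, one is the first choice of the other. So a valid matching has at most one tail in each triangle.

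No matching has more than $n/2$ edges, which gives the following.

**Corollary 2.1.** *On complete directed graphs, a maximum valid oriented matching can be approximated within a factor of $\frac23$ in polynomial time.*

**Theorem 2.2.** *On arbitrary directed graphs with strict preferences, a maximum valid oriented matching can be approximated within a factor of $\frac13$ in polynomial time.*

One algorithm proves both theorems. It maintains a set $F\subseteq E$. Let $d^-(v)$ and $d^+(v)$ be the numbers of edges of $F$ entering and leaving $v$, and call their sum the *degree* of $v$. A node $v$ is *covered* if its degree is positive, a *tail* if $d^+(v)>0$, and *full* if $d^-(v)=2$. A node $u$ *envies* $x$ if $x\succ_u w$ for some edge $(u,w)\in F$. The algorithm preserves two invariants.

- **I.** Every node $v$ has degree at most $2$, and $d^+(v)\le1$.
- **II.** No tail is envied.

By Invariant I, a full node is never a tail.

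---

**Algorithm 1.** Start with $F=\emptyset$. While some uncovered node $c$ has an out-neighbor in $G$ that is not full, choose such a $c$ and apply one of the following rules.

- **Rule 1.** If some node $u$ envies $c$, replace the edge $(u,w)\in F$ by $(u,c)$.
- **Rule 2.** If no node envies $c$, let $v$ be the best out-neighbor of $c$ that is not full, and add $(c,v)$ to $F$. If $v$ now has degree $3$, delete its outgoing edge $(v,w)$.

---

In Rule 2, a node $v$ that reaches degree $3$ had degree $2$ and was not full. So it had $d^-(v)=d^+(v)=1$. The edge $(v,w)$ therefore exists, and $v$ ends the step full.

**Lemma 2.1.** *Algorithm 1 maintains Invariants I and II.*

*Proof.* Both hold for $F=\emptyset$. Each rule gives $c$ degree $1$. The only other node whose degree can grow is $v$ in Rule 2, and it ends with degree at most $2$. Only $c$ can gain out-degree. So Invariant I is preserved.

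Rule 1 leaves the set of tails unchanged. It creates no envy, since $u$ moves up its list. In Rule 2, the only new tail is $c$, which nobody envies. The only new envy is that of $c$ for the nodes it ranks above $v$. These nodes were full, so they were not tails and do not become tails. So Invariant II is preserved. $\square$

**Lemma 2.2.** *Algorithm 1 stops after at most $2n^2$ steps.*

*Proof.* Give each node $x$ the *weight* $\max\{d^-(x),d^+(x)\}$. This is $0$ if $x$ is uncovered, $2$ if $x$ is full, and $1$ otherwise. Let $W$ be the total weight, and let $N$ be the number of pairs $(u,x)$ such that $u$ envies $x$. The potential
$$\Phi=nW-N$$
starts at $0$ and never exceeds $2n^2$. We show that every step increases it.

In Rule 1, $c$ gains one unit of weight, $w$ loses at most one, and no other weight changes. So $W$ does not decrease. Also $N$ decreases, because $u$ stops envying $c$ and no envy is created.

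In Rule 2, $c$ gains one unit of weight. If no edge is deleted, no weight decreases. If $(v,w)$ is deleted, then only $w$ can lose weight, and it loses at most one unit, while $v$ gains one by becoming full. In both cases $W$ grows by at least $1$. Only $c$ acquires new envy, so $N$ grows by less than $n$. $\square$

**Lemma 2.3.** *If $F$ satisfies Invariants I and II and covers $k$ nodes, then it contains a valid oriented matching of size at least $k/3$.*

*Proof.* Ignore directions, and regard two opposite edges as a cycle of length two. By Invariant I, $F$ splits the covered nodes into disjoint paths and cycles, each with at least two nodes. From a component with $m$ nodes, take $\lfloor m/2\rfloor\ge m/3$ disjoint edges by alternating along it. With their original directions, these edges form a matching $\mu:A\to B$ of size at least $k/3$.

Let $a,a'\in A$ with $(a,a')\in E$. Since $a'$ is a tail of $F$, Invariant II says that $a$ does not rank $a'$ above $\mu(a)$. Since $a'\ne\mu(a)$, it follows that $\mu(a)\succ_a a'$. $\square$

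Each step of Algorithm 1 requires only a scan of the preference lists. So the final set $F$, and the matching that Lemma 2.3 extracts from it, are computed in polynomial time. It remains to count the nodes that $F$ covers.

*Proof of Theorem 2.1.* Suppose that the final $F$ leaves a node $c$ uncovered. Since the algorithm has stopped and $G$ is complete, every other node is full. As $n\ge2$, a full node exists, so $F$ has an edge. The tail of this edge is neither uncovered nor full, a contradiction. Hence $F$ covers all $n$ nodes, and Lemma 2.3 gives a valid matching of size at least $n/3$. $\square$

*Proof of Theorem 2.2.* When the algorithm stops, every edge $(x,y)\in E$ has $x$ covered or $y$ full. Thus every edge of an optimal matching $\mu^*$ contains a covered node. These edges are disjoint, so $F$ covers at least $|\mu^*|$ nodes. Lemma 2.3 gives a valid matching of size at least $|\mu^*|/3$. $\square$

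## References

[1] Y. Azar, L. Fleischer, K. Jain, V. Mirrokni, and Z. Svitkina. Optimal coordination mechanisms for unrelated machine scheduling. *Operations Research*, 63(3):489–500, 2015.

[2] Y. Azar, K. Jain, and V. Mirrokni. (Almost) optimal coordination mechanisms for unrelated machine scheduling. In *Proc. 19th ACM-SIAM Symp. on Discrete Algorithms*, 2008.

[3] L. Fleischer and Z. Svitkina. Preference-constrained oriented matching. In *Proc. Workshop on Analytic Algorithmics and Combinatorics (ANALCO)*, 2010.

[4] J. J. M. Tan. A necessary and sufficient condition for the existence of a complete stable matching. *J. Algorithms*, 12(1):154–178, 1991.

[5] J. J. M. Tan and Y.-C. Hsueh. A generalization of the stable matching problem. *Discrete Applied Mathematics*, 59(1):87–102, 1995.
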